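# Radial shrinkage for sparse additive quantile models: a discrepancy principle approach

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Lv, He and Wang (2017) for sparse additive quantile regression shrinks each block of kernel coefficients along a ray. This step is not the proximal map of their penalty, and we ask what it computes. Its fixed points turn out to be kernel ridge fits whose $p$ smoothing parameters obey a blockwise discrepancy principle. For weakly dependent covariates, every fixed point attains the minimax rate and selects $O(s)$ variables, with no moment condition or norm constraint. A multiscale version adapts to the smoothness and size of each component. For arbitrarily dependent covariates, all fixed points can be inconsistent under the recommended tuning. Under the best tuning, the worst-case rate is then $n^{-1/3}$ for the best fixed point and $n^{-1/4}$ for the worst one, up to logarithms, whereas the exact minimizer achieves $n^{-1/2}$.

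**Keywords** Additive models · Discrepancy principle · Fixed point · Oracle inequality · Quantile regression · Reproducing kernel Hilbert space

## 1 Introduction

We study the sparse additive quantile model when the dimension $p$ may far exceed the sample size $n$. The observations are independent and identically distributed, with

$$y_i=\sum_{j\in S}f_j^*(x_{ij})+e_i,\qquad \mathbb P(e_i\le 0\mid x_i)=\tau. \tag{1}$$

Here $S\subset\{1,\dots,p\}$ has $s\ge1$ elements, and each $f_j^*$ lies in a reproducing kernel Hilbert space (RKHS). Let $\ell_\tau(u)=u(\tau-I_{u\le0})$. Lv, He and Wang (2017), hereafter LHW, estimate $f^*=\sum_jf_j^*$ by minimizing

$$\frac1n\sum_{i=1}^n\ell_\tau(y_i-f(x_i))+\lambda\sum_{j=1}^p\sqrt{\|f_j\|_n^2+\rho\|f_j\|_{\mathcal H}^2}. \tag{2}$$

They state a slow-rate bound with no compatibility condition, and propose an algorithm called MMFIA. Its central step, their Eq. (11), multiplies each coefficient block by a scalar. The proximal map of the penalty instead subtracts a Euclidean projection onto an ellipsoid, which is a radial map only when the ellipsoid is a ball. So MMFIA, as printed, does not in general minimize (2). We ask what it computes, and whether that is a good estimator.

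It is known that closed-form group thresholding requires orthonormalized blocks (Friedman et al. 2010). Meier et al. (2009), who introduced the penalty in (2), obtain a correct algorithm by reparametrizing. The existing rate theory concerns exact minimizers. Minimax rates for doubly penalized additive models are due to Koltchinskii and Yuan (2010), Raskutti et al. (2012) and Tan and Zhang (2019). Lv et al. (2018) obtained them for the check loss, with tuning matched to one smoothness level. Yao and Zhang (2020) adapt to different smoothness levels across components, for mean regression with sub-Gaussian errors. These analyses compare an objective at the estimator and at the truth, a comparison that is unavailable here.

A second line of work chooses a regularization parameter by matching a smoothed residual to its noise level. This smoothed discrepancy principle was analyzed by Blanchard and Mathé (2012) and Celisse and Wahl (2021), and a multiscale rule was given by Nguyen and Mücke (2026). These works tune a single least squares fit. Lu and Pereverzev (2011) treat several parameters under deterministic noise.

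In this paper, we show that the fixed points of MMFIA solve $p$ coupled discrepancy conditions for the quantile scores. Solutions exist but need not be unique. We prove one oracle inequality for all of them, which gives the minimax rate and, with several scales, componentwise adaptation. To our knowledge, neither a high-dimensional discrepancy principle with these guarantees nor such adaptation without moment conditions was available. We also determine the exact rate exponents when nothing is assumed about the dependence among covariates.

Section 2 defines the solutions, and Sect. 3 identifies them with the fixed points of the algorithm. Section 4 gives the oracle inequality, Sect. 5 treats arbitrary designs, and Sect. 6 concludes. The main proofs are in the Appendix.

## 2 Radial solutions

### 2.1 Preambles

Each $\mathcal H_j$ is a separable RKHS on $[0,1]$ with kernel $K_j(x,x)\le1$, and we write $\|\cdot\|_{\mathcal H}$ for its norm. As in the proofs of LHW, its elements are centered under the law of the $j$th covariate and the intercept is zero. The symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the population $L^2$ norm and the essential supremum. The symbols $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ are empirical, and $|\cdot|$ is Euclidean. Operators $\Sigma_j$ and $\bar\Sigma_j$ on $\mathcal H_j$ are defined by

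$$\langle g,\Sigma_jg\rangle_{\mathcal H}=\|g\|_n^2,\qquad \langle g,\bar\Sigma_jg\rangle_{\mathcal H}=\|g\|_2^2 .$$

For an additive function $g=\sum_jg_j$, put

$$R_n(g)=\frac1n\sum_i\{\ell_\tau(e_i-g(x_i))-\ell_\tau(e_i)\},\qquad R(g)=\mathbb ER_n(g).$$

Thus $R(\hat f-f^*)\ge0$ is the excess risk, and it is finite without any moments. Throughout, $L=\log(np)$ and $n\ge3$.

### 2.2 A blockwise discrepancy principle

MMFIA uses the perturbed loss $\ell_\tau(u)-\frac\epsilon2\log(\epsilon+|u|)$ of Hunter and Lange (2000), with $\epsilon>0$. Its derivative is

$$\psi_\epsilon(u)=\tau-\frac12+\frac{u}{2(\epsilon+|u|)} .$$

For a score vector $\psi\in[\tau-1,\tau]^n$ and $r>0$, let

$$z_j=\frac1n\sum_i\psi_iK_j(\cdot,x_{ij}),\qquad D_j(r)=\|(\Sigma_j+r)^{-1/2}z_j\|_{\mathcal H}.$$

We have $\langle\psi,g\rangle_n=\langle z_j,g\rangle_{\mathcal H}$ for $g\in\mathcal H_j$, and hence $D_j(r)\le\|\psi\|_n\le1$.

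Fix a finite set of scales $\mathcal P\subset(0,1]$ and thresholds $\lambda_\rho>0$. Put $G_j(\psi)=\max_{\rho\in\mathcal P}D_j(\rho)/\lambda_\rho$. The setting of LHW is $\mathcal P=\{\rho\}$ and $\lambda_\rho=\lambda$.

**Definition 1** An additive function $\hat f$, with scores $\psi_i=\psi_\epsilon(y_i-\hat f(x_i))$, is a *radial solution* if there are $t_1,\dots,t_p\ge0$ such that

$$\hat f_j=t_j\Sigma_jz_j,\qquad G_j(\psi)\le1,\qquad G_j(\psi)=1\ \text{ whenever } t_j>0. \tag{3}$$

Its active set is $\hat S=\{j:t_j>0\}$.

For fixed $t$, the first equation describes an additive kernel ridge fit under the perturbed loss, with each kernel matrix replaced by its square. The other two conditions choose $t$. A component is either absent, or regularized so that its smoothed residual score equals the threshold.

## 3 Computing algorithm

Let $\mathbb K^j$ be the $j$th kernel matrix and $M_j(\rho)=(\mathbb K^j)^2/n+\rho\mathbb K^j$. Write $f_j=\sum_i\alpha_{ij}K_j(\cdot,x_{ij})$ with $\alpha_j$ in the range of $\mathbb K^j$, and take inverses on that range. Put

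$$|u|_j=\max_{\rho\in\mathcal P}\lambda_\rho^{-1}\{u^TM_j(\rho)^{-1}u\}^{1/2}.$$

The outer loop of MMFIA forms a quadratic majorant $F(\cdot\mid\alpha^k)$ of the perturbed loss. The inner loop iterates, with momentum and step size $\upsilon$,

$$\alpha_j\leftarrow\Big(1-\frac{\upsilon}{|u_j|_j}\Big)_+u_j,\qquad u_j=\alpha_j-\upsilon\nabla_jF(\alpha\mid\alpha^k). \tag{4}$$

The step and threshold printed in LHW correspond to $\lambda=2\lambda_n$. We call $\alpha$ a *fixed point* if (4) with $\alpha^k=\alpha$ leaves it unchanged.

**Proposition 1** *For every step size, the fixed points are exactly the radial solutions. If the inner and outer loops converge, the limit is a radial solution. For $\mathcal P=\{\rho\}$, a radial solution minimizes the perturbed version of (2) if and only if $z_j$ is an eigenvector of $\Sigma_j$ for every $j\in\hat S$.*

*Proof* By Eq. (12) of LHW, $-\nabla_jF(\alpha\mid\alpha)=v_j$, where $v_j=\mathbb K^j\psi/n=(z_j(x_{ij}))_i$. Also

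$$v_j^TM_j(\rho)^{-1}v_j=n^{-2}\psi^T\mathbb K^j(\mathbb K^j/n+\rho)^{-1}\psi=D_j(\rho)^2,$$

so $|v_j|_j=G_j$.

If $\alpha_j=0$, the fixed point equation says $G_j\le1$. If $\alpha_j\ne0$, it says $|u_j|_j>\upsilon$ and $v_j=u_j/|u_j|_j$. This holds exactly when $G_j=1$ and $\alpha_j$ is a positive multiple of $v_j$. The function with coefficients $v_j$ is $n\Sigma_jz_j$, which gives (3).

The same calculation shows that the equation for an inner limit does not depend on $\upsilon$. We may therefore write it with $\upsilon=1$ and pass to the outer limit by continuity.

Finally, optimality in the perturbed problem requires $D_j(\rho)\le\lambda$ on zero blocks. On the other blocks it requires $D_j(\rho)=\lambda$ and that $z_j$ be a positive multiple of $(\Sigma_j+\rho)\hat f_j$. Under (3), this says that $z_j$ is an eigenvector of $\Sigma_j(\Sigma_j+\rho)$, equivalently of $\Sigma_j$. □

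The eigenvector condition is automatic for linear kernels. It is a strong restriction for kernels of higher rank.

**Proposition 2** *Radial solutions exist. More generally, (3) is solvable for any continuous functions $G_j(\psi)$ that vanish when $z_j=0$.*

*Proof* For $(\psi,t)\in[\tau-1,\tau]^n\times[0,\bar t\,]^p$, put $f=\sum_jt_j\Sigma_jz_j$. Let $\Pi$ be the projection onto $[0,\bar t\,]^p$. By Brouwer's theorem, the map

$$(\psi,t)\mapsto\big((\psi_\epsilon(y_i-f(x_i)))_i,\ \Pi(t+G(\psi)-\mathbf 1)\big)$$

has a fixed point. There, $t$ maximizes $t'\mapsto\sum_jt'_j(G_j-1)$ over the box. Since $u\psi_\epsilon(u)\ge-\epsilon/2$,

$$\sum_jt_j\|z_j\|_n^2=\langle\psi,f\rangle_n\le\|y\|_n+\epsilon/2 .$$

On the compact set $\{G_j\ge1\}$, the quantity $\|z_j\|_n\ge\langle\psi,z_j\rangle_n=\|z_j\|_{\mathcal H}^2$ is bounded away from zero. Now $t_j=\bar t$ forces $G_j\ge1$, so it is impossible for large $\bar t$. Maximality then gives (3). □

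## 4 Statistical theory

This section bounds the risk of all radial solutions at once. Let $h(u)=\min(u^2,|u|)$.

**Assumption A1** There are $A\ge1$ and $\theta\in(0,1/3)$ such that, with $N(r)=Ar^{-\theta}$,

$$\|g\|_\infty^2\le N(r)\big(\|g\|_2^2+r\|g\|_{\mathcal H}^2\big)\qquad\text{for all } j,\ g\in\mathcal H_j,\ r\in(0,1].$$

When the marginal densities are bounded below, this is the interpolation inequality for the Sobolev space of order $m>3/2$, with $\theta=1/(2m)$. It therefore covers cubic spline and Gaussian kernels. For Sobolev spaces, the entropy index of LHW is $1-\theta$.

**Assumption A2** For some $b\ge1$, the conditional density of $e_i$ given $x_i$ is at most $b$ everywhere, and at least $1/b$ on $[-1/b,1/b]$.

**Assumption A3** For some $\kappa\ge1$ and all $g_j\in\mathcal H_j$,

$$\Big\|\sum_jg_j\Big\|_2^2\le\kappa\sum_j\|g_j\|_2^2,\qquad \kappa\,\mathbb Eh\Big(\sum_jg_j\Big)\ge\min\Big\{1,\sum_j\mathbb Eh(g_j)\Big\}.$$

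This is a two-sided eigenvalue condition adapted to a loss with linear growth. By Lemma 1, it holds with $\kappa=12$ for independent covariates. Two applications of that lemma also give it for independent groups of covariates, provided each group's density relative to the product of its marginals is uniformly bounded above and below.

Define the noise level and the bias at scale $r$ by

$$\nu(r)^2=\frac{N(r)+L}{n},\qquad \omega_j(r)^2=r^2\langle f_j^*,(\bar\Sigma_j+r)^{-1}f_j^*\rangle_{\mathcal H}\le r\|f_j^*\|_{\mathcal H}^2 .$$

**Theorem 1** *Under Assumptions A1–A3, there are constants $\eta,C$, depending only on $(A,\theta,b,\kappa)$, with the following property. Let $\lambda_\rho=\Lambda\nu(\rho)$ with $\Lambda\ge\eta$, and put*

$$\delta^2=\epsilon+\sum_{j\in S}\min_{\rho\in\mathcal P}\{\lambda_\rho^2+\omega_j(\rho)^2\}.$$

*Suppose that $\delta\le1/\eta$ and that $\lambda_\rho^2N(\rho)^3\le1$ at $\rho=\min\mathcal P$. Then, with probability at least $1-C/(np)$, every radial solution satisfies*

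$$R(\hat f-f^*)+\sum_{j=1}^p\mathbb Eh(\hat f_j-f_j^*)+|\hat S|\min_{\rho\in\mathcal P}\lambda_\rho^2\le C\delta^2 ,$$

*where the expectation is over a new covariate vector.*

In both corollaries, $\Lambda\ge\eta$ is fixed, $\epsilon\le1/n$, and $\rho_n=n^{-1/(1+\theta)}+L/n$. We assume that $s\rho_n$ is below a small constant, and the conclusions hold on the event of Theorem 1. The condition at the smallest scale is satisfied because $\nu(\rho_n)^2\asymp\rho_n$ and $3\theta<1$.

**Corollary 1** *Let $\mathcal P=\{\rho_n\}$ and $\|f_j^*\|_{\mathcal H}\le1$. Every fixed point of MMFIA satisfies*

$$R(\hat f-f^*)\le Cs\Big(n^{-1/(1+\theta)}+\frac{\log p}{n}\Big),\qquad|\hat S|\le Cs .$$

For Sobolev kernels, independent uniform covariates and Gaussian errors, Raskutti et al. (2012) show that the squared $L^2$ minimax risk is at least of order $sn^{-2m/(2m+1)}+s\log(p/s)/n$. This lower bound transfers to the excess risk. To see this, replace any estimator by a nearest member of the parameter class in $\mathbb Eh$, and apply (5) and Lemma 1 below. So Corollary 1 is minimax optimal for $s\le p^{1-c}$, throughout the range of $s$ in which consistency is possible.

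With the tuning $\lambda\asymp\sqrt\rho\asymp\mu_n=(\log p/n)^{1/(2+2\theta)}$ of LHW, Theorem 1 gives $s\mu_n^2$. Their bound for the exact minimizer is $s\mu_n$.

**Corollary 2** *Let $\mathcal P=\{\rho_n,2\rho_n,4\rho_n,\dots\}\cap(0,1]$. Suppose that $f_j^*=\bar\Sigma_j^{(k_j-1)/2}w_j$, where $k_j\in[1,2]$ and $\|w_j\|_{\mathcal H}\le B_j\le1$ are unknown. Every radial solution satisfies*

$$R(\hat f-f^*)\le C\sum_{j\in S}\Big\{B_j^{2\theta/(k_j+\theta)}\,n^{-k_j/(k_j+\theta)}+\frac Ln\Big\}.$$

Indeed, $\omega_j(r)^2\le B_j^2r^{k_j}$. It suffices to evaluate the $j$th minimum in $\delta^2$ at a scale within a factor two of $\min\{1,(nB_j^2)^{-1/(k_j+\theta)}+L/n\}$.

For periodic Sobolev kernels and uniform marginals, the $j$th component has smoothness $m_j=k_jm$. It then contributes $B_j^{2/(2m_j+1)}n^{-2m_j/(2m_j+1)}+L/n$. This is the form of the minimax rate found by Yang and Tokdar (2015) for Gaussian regression with Hölder components. The step (4) remains in closed form, since it only evaluates a norm.

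## 5 Examples with dependent covariates

We now drop Assumption A3. In this section, $\mathcal P=\{\rho\}$, $\epsilon\le1/n$, and $n$ is large. Let

$$\phi_1(x)=\sin(4\pi x)I_{x\le1/2},\qquad\phi_2(x)=\sin(4\pi x)I_{x>1/2}.$$

Call a model *admissible* if:

- every kernel is $\phi_1(x)\phi_1(x')+\phi_2(x)\phi_2(x')$;
- $\tau=1/2$, $p\le Cn$, $S=\{1\}$ and $\|f_1^*\|_{\mathcal H}\le1$;
- Assumptions A1 and A2 hold with $A=2$ and $b=4$.

**Theorem 2** *There are absolute constants $c,C>0$ such that each statement below holds with probability at least $0.9$ in a suitable admissible model.*

1. *For all $(\lambda,\rho)$ with $\lambda^2+\rho\le cn^{-1/2}$, every radial solution has excess risk at least $c$.*
2. *For all $(\lambda,\rho)$ simultaneously, every radial solution has excess risk at least $cn^{-1/3}$.*
3. *For any given $(\lambda,\rho)$, on which the model may depend, some radial solution has excess risk at least $cn^{-1/4}$. If $\lambda^2+\lambda\sqrt\rho\le cn^{-1/4}$, one can take $f^*=0$ and obtain excess risk at least $c$.*

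Part 1 includes the tuning in Theorem 1 of LHW, for every value of their entropy index. Part 2 covers cross-validation and every other data-driven choice. Zhang et al. (2017) used unfavorable designs to prove lower bounds of order $n^{-1/2}$ for separable penalties in linear models. The next theorem shows that the slower rates here are sharp up to logarithms.

**Theorem 3** *Let the design and kernels be arbitrary, with $\|f_j^*\|_{\mathcal H}\le1$, $L\le n$ and $\rho=1$. There is an absolute constant $C_1$ such that, with $w=C_1\sqrt{L/n}$, the following hold with probability at least $1-C/(np)$.*

1. *For $\lambda=w$, every minimizer of (2) has excess risk at most $Cs(L/n)^{1/2}$.*
2. *If the conditional error density is at most $b$ and $\lambda=\max\{5w,2(bsw^2)^{1/3}\}$, some radial solution has excess risk at most $C_b\,s^{4/3}(L/n)^{1/3}$.*
3. *For $\lambda=\sqrt w$, every radial solution has excess risk at most $Cs(L/n)^{1/4}$.*

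Theorem 2(3) and Theorem 3(2) together show that radial solutions need not be unique. On the same data, one can be consistent while another fits pure noise.

## 6 Conclusion

The closed-form step of MMFIA defines an estimator of its own. It is minimax optimal for weakly dependent covariates, and becomes adaptive when several scales are used. For strongly dependent covariates it can be polynomially worse than the minimizer of (2), so the exact proximal step should be used there.

The results describe every possible limit of the iteration, but we have not proved that the iteration converges. We also leave open whether Theorem 1 extends to $\theta\ge1/3$. No numerical experiments were performed.

## Appendix: Main Proofs

Write $\Delta=\hat f-f^*$. The identity of Knight (1998) gives $R(g)=\mathbb E\int_0^{g(x)}\{\mathbb P(e\le u\mid x)-\tau\}\,du$. Under Assumption A2, therefore,

$$\frac{\mathbb Eh(g)}{2b^2}\le R(g)\le\frac b2\|g\|_2^2 . \tag{5}$$

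For all real $u$ and $v$, direct calculation gives

$$\psi_\epsilon(u)v\le\ell_\tau(v),\qquad\ell_\tau(u)\le\psi_\epsilon(u)u+\epsilon/2. \tag{6}$$

Let $\psi$ be the scores of $\hat f$, and put $\mathcal B=n^{-1}\sum_i\{\ell_\tau(e_i)-\psi_ie_i\}\ge0$. Then (6) yields

$$\langle\psi,g\rangle_n\le\mathcal B+R_n(-g)\quad\text{for all }g, \tag{7}$$

$$R_n(\Delta)+\mathcal B+\langle\psi,\Delta\rangle_n\le\epsilon/2. \tag{8}$$

**Lemma 1** *For independent centered random variables $g_j$, we have $12\,\mathbb Eh(\sum_jg_j)\ge\min\{1,\sum_j\mathbb Eh(g_j)\}$.*

*Proof* After scaling down, assume $H=\sum_j\mathbb Eh(g_j)\le1$. Let $w_j$ be $g_j$ clipped to $[-1,1]$. Then $g_jw_j=h(g_j)\ge w_j^2$ and $|\mathbb Ew_j|\le\mathbb Eh(g_j)$. So $T=\sum_jw_j$ and $T_j=T-w_j$ have second moments at most $H+H^2\le2H$.

Let $\chi$ denote clipping to $[-3,3]$. The variable $g_j\{\chi(T)-\chi(T_j)\}$ is nonnegative and equals $h(g_j)$ on $\{|T_j|\le2\}$. That event is independent of $g_j$ and has probability at least $1/2$. Since $\mathbb Eg_j\chi(T_j)=0$, we get $\mathbb E[\chi(T)\sum_jg_j]\ge H/2$.

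For $|v|\le3$ we have $uv\le3h(u)+v^2/8$. Hence $H/2\le3\,\mathbb Eh(\sum_jg_j)+H/4$. □

The next lemma controls the roughness of a fit without a penalty. It is related in spirit to Natterer's (1984) observation that oversmoothing regularization can retain optimal rates.

**Lemma 2** *Let $z_j\ne0$, and let $r$ maximize $r^{3\theta}D_j(r)^2$ over $(0,\rho]$. If $f=\varphi(\Sigma_j)z_j$ with $\varphi\ge0$ nondecreasing, then*

$$\sqrt{1-3\theta}\,\|f\|_{\mathcal H}\le\|g\|_{\mathcal H}+r^{-1/2}\|f-g\|_n\qquad\text{for all }g\in\mathcal H_j .$$

*Proof* The maximum exists because $D_j\le1$. Let $\sigma_k$ be the eigenvalues of $\Sigma_j$ and $z_{jk}$ the coordinates of $z_j$. Put $m_k=z_{jk}^2/(\sigma_k+r)$. The derivative at the maximizer is nonnegative, which says

$$\sum_km_k\frac r{\sigma_k+r}\le3\theta\sum_km_k .$$

The squared coordinates of $f$ are $m_k\varphi(\sigma_k)^2(\sigma_k+r)$. The factor multiplying $m_k$ is nondecreasing in $\sigma_k$, whereas $r/(\sigma_k+r)$ decreases. By Chebyshev's association inequality, the display remains true when $m_k$ is replaced by these squared coordinates.

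Thus $(1-3\theta)\|f\|_{\mathcal H}^2\le\|Pf\|_{\mathcal H}^2$, where $P^2=\Sigma_j(\Sigma_j+r)^{-1}$. Now write $Pf=Pg+P(f-g)$, and use $P^2\le I$ and $P^2\le\Sigma_j/r$. □

We use symmetrization and contraction (Ledoux and Talagrand 1991), together with the following form of Talagrand's inequality (Bousquet 2002). Let $Z$ be the largest absolute deviation of empirical means from expectations over a separable class with $|g|\le U$ and $\mathbb Eg^2\le v^2$. Then, with probability at least $1-e^{-x}$,

$$Z\le2\mathbb EZ+v\sqrt{2x/n}+CUx/n . \tag{9}$$

Put $\|g\|_{(r)}^2=\|g\|_2^2+r\|g\|_{\mathcal H}^2$. Given $r_0\in(0,1]$, let

$$W(g)=\sum_j\min_{r_0\le r\le1}\nu(r)\|g_j\|_{(r)}.$$

The constants $C$ below do not depend on $\eta$.

**Lemma 3** *Assume A1 and $\nu(r_0)^2N(r_0)\le\eta^{-2}\le1$. With probability at least $1-C/(np)$:*

- *(a) $\big|\|g\|_n^2-\|g\|_2^2\big|\le(C/\eta)\|g\|_{(r)}^2$ for all $j$, $g\in\mathcal H_j$ and $r\ge r_0$;*
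- *(b) $|R_n(g)-R(g)|\le C\{W(g)+1/n\}$ whenever $W(g)\le1$;*
- *(c) $n^{-1}\sum_i|g(x_i)|\le\|g\|_2+CW(g)$ for all additive $g$.*

*Proof* Assumption A1 says that $\|(\bar\Sigma_j+r)^{-1/2}K_j(\cdot,x)\|_{\mathcal H}^2\le N(r)$ almost surely. For independent signs $\xi_i$, the variable

$$Y_{j,r}=\sup_{\|g\|_{(r)}\le1}\Big|n^{-1}\sum_i\xi_ig(x_{ij})\Big|$$

therefore has mean at most $\sqrt{N(r)/n}$.

For (a), apply (9) with $x=2L$ to $\{g^2:\|g\|_{(r_0)}\le1\}$. Here $U=v^2=N(r_0)$, and contraction gives $\mathbb EZ\le CN(r_0)/\sqrt n$. A union bound over $j$ finishes this part.

Since $N(r)L\le n$, (9) gives $\mathbb P\{Y_{j,r}>Cu\nu(r)\}\le e^{-uL}$ for $u\ge1$. There are $O(\log n)$ dyadic scales in $[r_0,1]$, because $N(r_0)\le\sqrt n$. Rounding $r$ up to such a scale increases $\nu(r)\|g_j\|_{(r)}$ by a factor of at most $\sqrt2$. Hence $\mathbb E\sup_{j,r}Y_{j,r}/\nu(r)\le C$.

By contraction, the expected supremum of $|R_n-R|$ over $\{W\le w\}$ is at most $Cw$. On this set, $\|g\|_2\le w\sqrt{n/L}$ and $\|g\|_\infty\le wn/L$. So (9) with $x=2L$ bounds the supremum by $Cw$. A union bound over dyadic $w\in[1/(2n),1]$ gives (b). The same argument for $|g|$, with $w=1$, gives (c) by homogeneity. □

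**Proof of Theorem 1** Let $\rho_*=\min\mathcal P$ and $\lambda_*=\lambda_{\rho_*}\le1$. Define $r_0\le\rho_*$ by $N(r_0)=\lambda_*^{-2/3}N(\rho_*)$. Then

$$N(r_0)\le\lambda_*^{-4/3},\qquad\nu(r_0)^2\le\lambda_*^{4/3}/\eta^2 . \tag{10}$$

We work on the event of Lemma 3 and take $\eta$ large. In particular, $\Sigma_j+r\ge(\bar\Sigma_j+r)/2$ for $r\ge r_0$. Fix any radial solution.

*Step 1: a scale for each active block.* For $j\in\hat S$, choose $\rho\in\mathcal P$ with $D_j(\rho)=\lambda_\rho$. Let $r_j$ be the maximizer in Lemma 2, and put $d_j=D_j(r_j)$. Then

$$1\ge d_j^2\ge\lambda_\rho^2N(r_j)^3/N(\rho)^3 .$$

Since $\nu(r_j)^2/\nu(\rho)^2\le N(r_j)/N(\rho)$, it follows that $d_j\ge\lambda_\rho$ and $d_j\ge\eta\nu(r_j)$. Also $N(r_j)^3\le N(\rho)^3/\lambda_\rho^2\le N(r_0)^3$, so $r_j\ge r_0$.

*Step 2: each active block contributes to $\mathcal B$.* Put $\Gamma=\sum_{j\in\hat S}d_j^2$ and $u=\sum_{j\in\hat S}(\Sigma_j+r_j)^{-1}z_j$. Then $\|u_j\|_{(r_j)}^2\le2d_j^2$, and so

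$$\langle\psi,u\rangle_n=\Gamma,\qquad\|u\|_2^2\le2\kappa\Gamma,\qquad W(u)\le\sqrt2\,\Gamma/\eta .$$

Lemma 3(c) gives $\Gamma\le\sqrt{2\kappa\Gamma}+C\Gamma/\eta$, whence $\Gamma\le8\kappa$. Apply (7) to $g=c_0u$ with $c_0=1/(4b\kappa)$. By (5) and Lemma 3(b),

$$\mathcal B\ge c_0\Gamma/2-C/n. \tag{11}$$

*Step 3: roughness of the error.* For $j\in S$, let $\bar\rho_j$ attain the minimum in $\delta^2$. Write $\bar\lambda_j$ and $\bar\omega_j$ for the threshold and bias at that scale. Set $\bar\rho_j=1$ and $\bar\omega_j=0$ for $j\notin S$, and set $r_j=1$ for $j\notin\hat S$.

For $j\in S\cup\hat S$, put $q_j=\min(r_j,\bar\rho_j)$ and $Q=q_j(\Sigma_j+q_j)^{-1}$. Since $\omega_j$ is increasing,

$$q_j\|Qf_j^*\|_{\mathcal H}^2\le q_j^2\langle f_j^*,(\Sigma_j+q_j)^{-1}f_j^*\rangle_{\mathcal H}\le2\bar\omega_j^2 .$$

For active $j$, apply Lemma 2 to $Q\hat f_j$, with $\varphi(\sigma)=t_jq_j\sigma/(\sigma+q_j)$ and $g=Qf_j^*$. As $q_j\le r_j$, this gives

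$$\sqrt{q_j}\,\|Q\hat f_j\|_{\mathcal H}\le C(\|\Delta_j\|_n+\bar\omega_j).$$

For inactive $j$ this bound is trivial. Moreover, $\sqrt{q_j}\,\|(I-Q)\Delta_j\|_{\mathcal H}\le\|\Delta_j\|_n$. Combining these bounds, and absorbing the error from Lemma 3(a), yields

$$\|\Delta_j\|_{(q_j)}\le C(\|\Delta_j\|_2+\bar\omega_j). \tag{12}$$

*Step 4: the score term.* For $j\notin S$, we have $\langle\psi,\Delta_j\rangle_n=t_j\|z_j\|_n^2\ge0$. For $j\in S$, let $\bar Q=\bar\rho_j(\Sigma_j+\bar\rho_j)^{-1}$ and write

$$\Delta_j=(I-\bar Q^2)\Delta_j+\bar Q^2\hat f_j-\bar Q^2f_j^* .$$

The middle term has a nonnegative inner product with $z_j$. After multiplication by $(\Sigma_j+\bar\rho_j)^{1/2}$, the other two have norms at most $2\|\Delta_j\|_n$ and $\sqrt2\,\bar\omega_j$. Since $D_j(\bar\rho_j)\le\bar\lambda_j$ and $1/n\le\delta^2$, (8) and (11) give

$$R_n(\Delta)+c_0\Gamma/2\le2\sum_{j\in S}\bar\lambda_j\|\Delta_j\|_n+C\delta^2 . \tag{13}$$

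*Step 5: localization.* Let $a$ be the largest number in $(0,1]$ for which $H=\sum_jh_j\le1$, where $h_j=\mathbb Eh(a\Delta_j)$. Put $X_j=\|a\Delta_j\|_{(q_j)}$. Assumption A1 gives $\|a\Delta_j\|_2^2\le h_j\{1+N(q_j)^{1/2}X_j\}$. With (12), this is a quadratic inequality in $X_j$, and hence

$$X_j\le C\{h_j^{1/2}+N(q_j)^{1/2}h_j+\bar\omega_j\}.$$

Step 1 and (10) give

$$\sum_{j\in S\cup\hat S}\nu(q_j)^2\le\frac{\Gamma+\delta^2}{\eta^2},\qquad \nu(q_j)^2N(q_j)\le\eta^{-2},\qquad\bar\lambda_j^2N(q_j)\le\bar\lambda_j^{2/3}\le\delta^{2/3}.$$

By the Cauchy–Schwarz inequality,

$$W(a\Delta)\le\frac C\eta(\Gamma+H+\delta^2)\le1,\qquad\sum_{j\in S}\bar\lambda_j\|a\Delta_j\|_n\le C(\delta\sqrt H+\delta^{1/3}H+\delta^2).$$

Convexity gives $R_n(a\Delta)\le aR_n(\Delta)$. Therefore (13) and Lemma 3(b) imply

$$R(a\Delta)+ac_0\Gamma/2\le\frac C\eta(\Gamma+H)+C(\delta\sqrt H+\delta^{1/3}H+\delta^2).$$

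On the other hand, $R(a\Delta)\ge H/(2b^2\kappa)$ by (5) and Assumption A3. Since $\Gamma\le8\kappa$ and $\delta\le1/\eta$, the value $H=1$ is impossible for large $\eta$. Thus $a=1$. Absorbing terms now gives $R(\Delta)+H+\Gamma\le C\delta^2$. Finally, $\Gamma\ge|\hat S|\min_\rho\lambda_\rho^2$. □

**Proof of Theorem 2** We specify each covariate through its value of $(\phi_1,\phi_2)$. Each observation has type 1 or 2 with equal probability. The sample proportions $\pi_1,\pi_2$ of the types both exceed $1/3$ with probability tending to one.

*Model I.* Let $n^{-1/4}\le\gamma=o(1)$ and $p=\lfloor\gamma^{-4}\rfloor$. For type 1, covariate $j$ has value $(V_j,0)$, with independent signs $V_j$. For type 2, every covariate has value $(0,\gamma U)$, with one common sign $U$. Set $U=0$ for type 1 and $V_j=0$ for type 2. Take $f^*=\phi_2(x_1)=\gamma U$ and independent standard normal errors. This model is admissible.

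Write $\hat f=a_0U+\sum_ja_jV_j$, $\beta_0=\langle\psi,U\rangle_n$, $\beta_j=\langle\psi,V_j\rangle_n$ and $T=\sum_jt_j$. The vectors $a$ and $\beta$ omit the index zero. Since $\Sigma_j=\operatorname{diag}(\pi_1,\gamma^2\pi_2)$,

$$a_j=t_j\pi_1\beta_j,\qquad a_0=T\gamma^4\pi_2\beta_0,\qquad D_j(\rho)^2=\frac{\beta_j^2}{\pi_1+\rho}+\frac{\gamma^2\beta_0^2}{\gamma^2\pi_2+\rho}. \tag{14}$$

Active blocks therefore maximize $|\beta_j|$, and

$$|a|\ge\|a\|_1/\sqrt p=T\pi_1\|\beta\|_\infty/\sqrt p\ge T\pi_1|\beta|/p. \tag{15}$$

We next show that $a$ and $\beta$ cannot both be small. Put $\zeta_j=(2n)^{-1}\sum_i\operatorname{sign}(e_i)V_{ij}$. Given the types and errors, these are independent with bounded kurtosis, so $|\zeta|^2/\{p/(8n)\}\to1$ in probability. For $v\in\mathbb R^p$,

$$0\le R_n(Vv)+\zeta^Tv\le\frac1n\sum_i(|(Vv)_i|-|e_i|)_+ .$$

The $|e_i|$ are independent of $(V,\zeta)$, and $\mathbb E\|V\zeta\|_n^2\le(np^2+n^2p)/(4n^3)\le p/(2n)$. At $v=\zeta/100$, the right side thus has mean at most $10^{-4}p/(4n)$. By Markov's inequality, $R_n(V\zeta/100)\le-|\zeta|^2/200$ with probability at least $0.95-o(1)$.

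Apply (6) to the type 1 observations, and use $\beta^Ta\ge0$. This gives

$$R_n(Vv)\ge R_n(Va)-\beta^T(v-a)-\epsilon/2\ge-\zeta^Ta-\beta^Tv-\epsilon/2.$$

Taking $v=\zeta/100$, we obtain

$$|a|+|\beta|\ge c\sqrt{p/n}. \tag{16}$$

Next, $\beta_0=m_n(\gamma-a_0)$, where $m_n(v)=n^{-1}\sum_{\text{type }2}\psi_\epsilon(U_ie_i+v)$ is increasing. The derivative $\psi'_\epsilon$ is a probability density with mass at least $1/2$ on $[-1,1]$. Hence $cv\le\mathbb Em_n(v)\le v/4$ on $[0,1]$. The variance of $m_n(v)$ is at most $1/n$. So, with probability tending to one,

$$c\gamma\le m_n(\gamma/2)\le m_n(\gamma)\le\gamma .$$

None of these events depends on $(\lambda,\rho)$. By (5) and Lemma 1, $R(\Delta)\ge c\{\min(1,|a|^2)+h(a_0-\gamma)\}$. There are two cases.

- If $a_0\ge\gamma/2$, then $0<\beta_0\le\gamma$, and (14) gives $T\ge p/2$. By (15) and (16), $R(\Delta)\ge cp/n$.
- If $a_0<\gamma/2$, then $R(\Delta)\ge c\gamma^2$. Also $\beta_0\ge c\gamma$, so $\lambda\ge c\gamma^2/\sqrt{\gamma^2+\rho}$.

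For part 1, take $\gamma=n^{-1/4}$, so that the tuning excludes the second case. For part 2, take $\gamma=n^{-1/6}$.

For part 3, let $c_2$ be the small constant chosen below. Suppose first that $\lambda^2+\lambda\sqrt\rho>c_2n^{-1/4}$, and take $\gamma^2=c_2n^{-1/4}/12$. At $\hat f=0$, Hoeffding's inequality and (14) give, with probability tending to one,

$$\max_jD_j(\rho)^2\le C\frac{\log n}n+\frac{3\gamma^4}{\gamma^2+\rho}\le\lambda^2 .$$

So zero is a radial solution, and its excess risk is at least $c\gamma^2$.

*Model II.* Now suppose $\lambda^2+\lambda\sqrt\rho\le c_2n^{-1/4}$. We construct two families of covariates such that overfitting by either one keeps the other active.

Let $\mu$, and then $\varsigma$, be small absolute constants. Let $O$ be a Hadamard matrix whose order $p_0\in[n/\mu,2n/\mu)$ is a power of two. Put

$$p=2p_0,\qquad T_0=p_0/\varsigma^2,\qquad\gamma^4=\varsigma/T_0 .$$

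Besides its type, each observation independently receives a uniform index $J\in\{1,\dots,p_0\}$, signs $U$ and $U'$, and a variable $e'$. The density of $e'$ is $1/2$ on $[-1,0]$ and $1/4$ on $(0,2]$. Set $f^*=0$ and $y=Ue'$. For type $k$, the $j$th covariate of family $k$ has value $(UU'O_{jJ},0)$, and every covariate of the other family has value $(0,\gamma U)$. This model is admissible.

On type $k$, a fit has the form $U\{a_0+U'(O^Ta)_J\}$. The vector $a$ comes from family $k$, and $a_0$ comes from the other family. Define $\beta$ and $\beta_0$ as before, summing over type $k$. Formula (14) holds for each family, with the types exchanged for family 2. Let

$$v(u)=\min_a\frac1{2n}\sum_{\text{type }k}|e_i'-u-U_i'(O^Ta)_{J_i}| .$$

This problem separates over the cells defined by $J$. For $u\in[0,1]$, it has a minimizer with $\|O^Ta\|_\infty\le2$, and hence $|a|\le2$.

Since $\mathbb P(e_1'+e_2'<0)=3/8$, there is $u_0\in(0,1]$ with $\mathbb E|e_1'+e_2'-2u_0|<\mathbb E|e_1'+e_2'|$. The cells contribute to $v(0)-v(u_0)$ as follows.

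- A cell with one observation contributes zero.
- A cell with two contributes zero if the signs $U'$ agree, and $(|e_1'+e_2'|-|e_1'+e_2'-2u_0|)/(2n)$ otherwise. The expected number of these cells is at least $c\mu n$.
- Larger cells contain at most $C\mu^2n$ observations in expectation. Each such observation changes the difference by at most $1/n$.

For small $\mu$, the bounded differences inequality therefore gives $v(0)-v(u_0)\ge c_1>0$ for both types, with probability tending to one.

Repeat the proof of Proposition 2 on the part of the box where both family totals $T_1,T_2$ are at least $T_0$. As there, no $t_j$ reaches $\bar t$, so all $D_j(\rho)\le\lambda$. Within each family, $t$ is supported where $D_j(\rho)$, and hence $|\beta_j|$, is largest. On type $k$, the inequality $\psi_i(y_i-\hat f(x_i))\ge0$ and the bound $|\psi_iy_i|\le1$ give

$$T_k\pi_k\|\beta\|_\infty^2\le\beta^Ta+\beta_0a_0\le1,\qquad\text{so}\qquad|\beta|^2\le3\varsigma^2 .$$

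Suppose the other family has total exactly $T_0$. Then $|a_0|\le\varsigma$ by (14). Compare the fit with the minimizer defining $v(u_0)$, using (6). For small $\varsigma$,

$$u_0\beta_0\ge v(0)-v(u_0)-|a_0|-2|\beta|-\epsilon/2\ge c_1/2 .$$

In the other family, then, $D_j(\rho)\ge c\gamma/\sqrt{\gamma^2+\rho}$. Since $\gamma\asymp n^{-1/4}$, this exceeds $\lambda$ when $c_2$ is small, a contradiction. Hence $T_1,T_2>T_0$. The added constraints are slack, so the fixed point is a radial solution.

It remains to bound its risk. By orthogonality of $O$, the sum of $\psi_i^2$ over type 1 observations that are alone in their cells is at most $n^2|\beta|^2/p_0\le3\varsigma^2n$. With probability tending to one, at least $n/20$ of these observations have $e_i'\ge1$. All but $48\varsigma^2n$ of them have $|\psi_i|\le1/4$, which means that their residuals are at most $\epsilon$ in absolute value.

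So $|\hat f|\ge1/2$ at no fewer than $n/40$ distinct values of $(\text{type},J,U')$. Each value has probability $1/(4p_0)$. By (5), the excess risk is at least $c\mu$. □

**Proof of Theorem 3** Put $\|g\|_{\mathcal H,1}=\sum_j\|g_j\|_{\mathcal H}$, which bounds $|g|$ everywhere. For independent signs $\xi_i$ and any design, bounded differences give

$$\mathbb E\max_j\Big\|n^{-1}\sum_i\xi_iK_j(\cdot,x_{ij})\Big\|_{\mathcal H}\le C\sqrt{L/n}.$$

Apply contraction, bounded differences and a union bound over dyadic radii. For large $C_1$, with the stated probability,

$$|R_n(g)-R(g)|\le\tfrac w2(\|g\|_{\mathcal H,1}+1)\qquad\text{whenever }\|g\|_{\mathcal H,1}\le n^2s. \tag{17}$$

The same bound holds with $R(g)$ replaced by the conditional mean of $R_n(g)$ given the design. In part 2, that conditional mean is at most $b\|g\|_n^2/2$.

For numbers $B\ge0$ and $0\le\zeta\le1+2w$, we claim that

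$$R_n(\Delta)+B+w\|\hat f\|_{\mathcal H,1}\le\zeta s+\epsilon/2\quad\Longrightarrow\quad R(\Delta)+B\le(\zeta+2w)s. \tag{18}$$

The premise gives $R_n(\Delta)+B+w\|\Delta\|_{\mathcal H,1}\le(\zeta+w)s+\epsilon/2$. If $\|\Delta\|_{\mathcal H,1}>n^2s$, scale $\Delta$ down to that radius. Convexity and (17) then give $w(n^2s-1)/2\le(1+3w)s+1$, which is false for large $n$. So (17) applies to $\Delta$, and (18) follows.

For part 1, compare (2) at its minimizer and at $f^*$. This gives the premise of (18) with $B=0$ and $\zeta=\sqrt2w$.

Now suppose that $\hat f_j=t_j\Sigma_jz_j$, with $\|z_j\|_n\ge w$ on every active block. Since $\Sigma_j\le I$, we have $\langle\psi,\hat f_j\rangle_n=t_j\|z_j\|_n^2\ge w\|\hat f_j\|_{\mathcal H}$. Also $D_j(1)\le\|z_j\|_{\mathcal H}\le\sqrt2D_j(1)$. Apply (8) and (18) with $\zeta=\max_j\|z_j\|_{\mathcal H}\le1$ to get

$$R(\Delta)+\mathcal B\le(\sqrt2\,d+2w)s,\qquad d=\max_jD_j(1). \tag{19}$$

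In part 3, active blocks satisfy $\|z_j\|_n\ge\|z_j\|_{\mathcal H}^2\ge\lambda^2=w$. So (19) applies with $d\le\lambda$.

For part 2, apply Proposition 2 with $G_j=\min\{D_j(1)/\lambda,\ \|z_j\|_n/w\}$. The resulting solution satisfies (19). Suppose that $d>\lambda$, and let $j$ attain the maximum. Then $\|z_j\|_n\le w$ and $\mathcal B\le2sd$. Use (7) with $g=4sz_j/\|z_j\|_{\mathcal H}$, together with the conditional form of (17):

$$4sd\le2sd+8bs^2w^2/d^2+\tfrac52ws .$$

Since $d>5w$, this gives $d^3\le8bsw^2\le\lambda^3$, a contradiction. Hence $D_j(1)\le\lambda$ for all $j$. On active blocks, $G_j=1$ forces $D_j(1)=\lambda$. The solution is therefore radial, and (19) gives $R(\Delta)\le2s\lambda$. □
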